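# Four open bins are necessary and sufficient for the harmonic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic online bin packing with at most $k$ open bins, measured by the asymptotic ratio against the unrestricted optimum. Lee and Lee proved that this ratio is at least $h_\infty\approx1.69103$, and that $h_\infty$ can be approached as $k$ tends to infinity. We give a simple algorithm that attains $h_\infty$ with four open bins, and we prove that three open bins do not suffice. We also prove that the ratio 1.7 of bounded-space BestFit is optimal for two open bins, whereas three open bins allow the ratio $61/36<1.7$. This determines the optimal ratio for every $k\ne3$.

## 1 Introduction

In online bin packing, items with rational sizes in $(0,1]$ arrive one at a time, and each must be placed immediately and irrevocably into a bin of capacity 1. An algorithm is *$k$-bounded-space* if it packs only into open bins and never has more than $k$ of them. If $k$ bins are open and it wants a new one, it must first close one forever. All algorithms in this paper are deterministic.

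Let $A(I)$ be the number of bins that an algorithm $A$ uses on an instance $I$, and let $OPT(I)$ be the minimum over all packings, with no space restriction. The asymptotic ratio of $A$ is the limit superior of $A(I)/OPT(I)$ as $OPT(I)\to\infty$. Let $R_k$ be the infimum of this ratio over all $k$-bounded-space online algorithms.

Two open bins suffice for the ratio 1.7 [3, 9], and no fixed number of them gives a ratio below $h_\infty$ [8]. It is natural to ask whether 1.7 is optimal for two bins, and how many bins are needed for $h_\infty$. We answer both questions.

| open bins | previous bounds | this paper |
|---|---|---|
| $k=2$ | $h_\infty\le R_2\le1.7$ | $R_2=1.7$ |
| $k=3$ | $h_\infty\le R_3\le1.7$ | $h_\infty<R_3\le61/36$ |
| $k=4,5$ | $h_\infty\le R_k\le1.7$ | $R_k=h_\infty$ |
| $k\ge6$ | $h_\infty\le R_k<1.7$ and $R_k\to h_\infty$ | $R_k=h_\infty$ |

It is classical that $R_1=2$ [6]. Thus each of the second, third and fourth open bins improves the optimal ratio, and no further bin does. We do not determine the exact value of $R_3$.

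The intuition is as follows. To attain $h_\infty$, an algorithm must keep items slightly above each of the sizes $\frac13,\frac17,\frac1{43},\dots$ apart from items slightly below it. Harmonic algorithms reserve separate bins at each threshold, so they can respect only finitely many thresholds. We use two colors, which differ across every threshold, and show that one pair of bins can handle all the infinitely many size classes of one color.

For the lower bounds, we show that the method of weight functions is complete for bounded-space algorithms: any upper bound on $R_k$ yields a weight function that no adversary can defeat. The adversary may then inspect the weights and choose its strategy accordingly, and it never has to construct an optimal packing.

### Related results

Johnson et al. [7] proved that FirstFit and BestFit have asymptotic ratio 1.7. Their tight examples use perturbations of $\frac16$, $\frac13$ and $\frac12$, and so does our lower bound for two bins. Csirik and Johnson [3] proved that the 2-bounded-space variant of BestFit also has ratio 1.7. Sgall [9] gave a short amortized proof in which a senior bin takes credit from a junior one. Our upper bounds start from that proof and use its division of weight into size and bonus.

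The Harmonic algorithms of Lee and Lee [8] approach $h_\infty$ as $k$ grows. Woeginger [10] made the convergence much faster and obtained a ratio below 1.7 with six open bins. To our knowledge, no smaller number was known to beat 1.7, and no fixed number was known to attain $h_\infty$. Our size classes and weights are adapted from these two papers.

Galambos and Woeginger [4] attain $h_\infty$ with three open bins when items may be repacked among the open bins. By our results, repacking is essential with three bins and unnecessary with four. Chrobak et al. [2] study a different benchmark, in which the optimum is also space-bounded.

## 2 The algorithms

Let $m_1=1$ and $m_{j+1}=m_j(m_j+1)$, so the sequence starts $1,2,6,42,1806$. Put $r_j=\sum_{i\ge j}1/m_i$. Then $h_\infty=r_1$, $r_2=0.69103\ldots$ and $r_3=0.19103\ldots$. We have
$$\frac1{m_j}=\frac1{m_j+1}+\frac1{m_{j+1}}\qquad\text{and}\qquad r_{j+1}<\frac1{m_{j+1}-1},\tag{1}$$
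where the inequality follows by comparison with a geometric series.

We identify an item with its size. For a bin or a multiset $B$, let $s(B)$ be its total size. Other functions of items are also extended to multisets by summation. The *gap* of a bin $B$ is $1-s(B)$.

Our building block is the procedure Pair, which combines the FirstFit packing rule with the BestFit closing rule of [3]. It keeps at most two open bins. The older one is the *senior* and the other is the *junior*.

Pair **packing rule:** The new item goes
(i) into the senior bin, if it fits there;
(ii) otherwise into the junior bin, if it fits there;
(iii) otherwise into a new bin.

Pair **closing rule:** If a new bin is needed while two bins are open, the one with the smaller gap is closed. Ties are broken arbitrarily.

An item $x$ has *level* $j$ if $1/m_{j+1}<x\le1/m_j$. It is *red* if $j\ge2$ and $x>1/(m_j+1)$, and *blue* otherwise. So the red sizes are
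$$\left(\tfrac13,\tfrac12\right]\cup\left(\tfrac17,\tfrac16\right]\cup\left(\tfrac1{43},\tfrac1{42}\right]\cup\cdots.$$

**Algorithm** $A_4$ runs one copy of Pair on the red items and another on the blue items.

**Algorithm** $A_3$ packs the items in $(\frac13,\frac12]$ two per bin, using one open bin, and runs Pair on all other items.

## 3 Sharing the credit

We give each item $x$ the weight $x+b(x)$, where the bonus is
$$b(x)=\begin{cases}5/9&\text{if }x>2/3,\\ 1/2&\text{if }1/2<x\le2/3,\\ 3x/8&\text{if $x$ is blue of level }2,\\ x/(m_j+1)&\text{if $x$ is blue of level }j\ge3,\\ 1/m_{j+1}&\text{if $x$ is red of level }j.\end{cases}$$
The bonuses will pay for the gaps of the closed bins.

Consider a step in which a copy of Pair closes a bin. Let $g$ be the gap of that bin. Let $J$ be the junior just before the step, $y$ the first item of $J$, and $z$ the arriving item. Write $J^+$ for $J$ together with $z$. Then
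$$s(J^+)>1,\qquad g\le1-s(J),\qquad x>g\ \text{ for all }x\in J^+.\tag{2}$$
For the last claim, note that the senior has not changed since $J$ was opened. No item of $J^+$ fitted into it on arrival, and its gap is still at least $g$.

We define the *credit* of the step as
$$C=b(J)-\tfrac12b(y)+\tfrac12b(z).$$
Thus $y$ and $z$ contribute half of their bonus, and the other items of $J^+$ contribute all of it. The item $z$ of one closing step is the item $y$ of the next. Hence the total credit is at most the total bonus of the items given to this copy of Pair. We show that $C\ge g$ in every closing step.

The first lemma holds for any nonnegative bonus function.

**Lemma 3.1.** *Let $t$ be a positive integer such that $J^+$ contains an item of size at most $1/t$. Suppose that each $x\in J^+$ satisfies*
*(i) $b(x)\ge x/t$ if $x\le1/t$, and*
*(ii) $b(x)\ge(2\lceil tx\rceil-1)/t^2$ if $x>1/t$.*
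*Then $C\ge g$.*

*Proof.* By (2), $g<1/t$ and $x>g$ for each $x\in J^+$. So in both cases $b(x)\ge(2\lceil tx\rceil-1)g/t$. It follows that $b(x)\ge\lceil tx\rceil g/t$ and $\frac12b(x)\ge(\lceil tx\rceil-\frac12)g/t$. Since $s(J^+)>1$, the integers $\lceil tx\rceil$ sum to at least $t+1$. Hence $C\ge(t+1-\frac12-\frac12)g/t=g$. □

**Lemma 3.2.** *In every closing step for the blue items, $C\ge g$.*

*Proof.* Let $j$ be the largest level in $J^+$. If $j=1$, then $g<\frac12\le C$. Otherwise we apply Lemma 3.1 with $t=m_j+1$. The items of level $j$ satisfy (i). We verify (ii) for the items $x$ of smaller level.

Case 1: $t=3$. The required bonus is $\frac39$ for $x\in(\frac12,\frac23]$ and $\frac59$ for $x>\frac23$.

Case 2: $t=7$. For $x\in(\frac16,\frac27]$ we have $b(x)>\frac1{16}>\frac3{49}$. For $x\in(\frac27,\frac13]$ we have $b(x)>\frac3{28}>\frac5{49}$. For $x>\frac12$ we have $b(x)\ge\frac12>\frac{13}{49}$.

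Case 3: $t\ge43$. Here $t\ge3(m_{j-1}+1)$ and $tx>1$. Therefore
$$b(x)\ge\frac{x}{m_{j-1}+1}\ge\frac{3x}t>\frac{2tx+1}{t^2}>\frac{2\lceil tx\rceil-1}{t^2}.\qquad\square$$

**Lemma 3.3.** *In every closing step for the red items, $C\ge g$.*

*Proof.* Let $j$ be the largest level in $J^+$, and put $m=m_j$ and $q=1/m_{j+1}$. Then $m$ is even, and $g<1/m=(m+1)q$ by (2). Items of level $j$ have bonus $q$. Call the other items of $J^+$ *rich*; each has bonus at least $1/m$.

Case 1: No item is rich. As $s(J^+)>1$, the bin $J$ has at least $m$ items, each larger than $1/(m+1)$. So $g\le1-s(J)<1/(m+1)=mq\le C$.

Case 2: Both $y$ and $z$ are rich, or some other item is rich. Then $C\ge1/m>g$.

Case 3: Exactly one item is rich, and it is $y$ or $z$. Its size is at most $\frac12$. The remaining items have total size more than $\frac12$, so there are at least $m/2+1$ of them. Only one of them contributes half of its bonus. Hence $C\ge\frac12(m+1)q+(\frac m2+\frac12)q=1/m>g$. □

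### The weight of the optimum

**Lemma 3.4.** *If $s(B)\le1$, then $b(B)\le r_2=h_\infty-1$.*

*Proof.* We first show, by induction on $|B|$, that for every $j\ge2$ the inequality $s(B)<1/m_j$ implies $b(B)\le r_{j+1}$.

If $B$ contains a red item of level $j$, then by (1) the rest has size less than $1/m_{j+1}$. So $b(B)\le1/m_{j+1}+r_{j+2}=r_{j+1}$. Suppose that there is no such item, and note that a red item of level $i$ has $b(x)<x/m_i$. For $j\ge3$, all items of $B$ have $b(x)\le x/(m_j+1)$, so $b(B)\le1/m_{j+1}$. For $j=2$, they have $b(x)\le3x/8$, so $b(B)\le\frac3{16}<r_3$.

Now let $s(B)\le1$. If no item exceeds $\frac12$, then $b(x)\le x/2$ for all items and $b(B)\le\frac12$. If some item lies in $(\frac12,\frac23]$, then $b(B)\le\frac12+r_3=r_2$. If some item exceeds $\frac23$, then $b(B)\le\frac59+\frac38\cdot\frac13<r_2$. □

**Theorem 3.5.** *For every instance $I$, $A_4(I)\le h_\infty\cdot OPT(I)+4$. Consequently, $R_k=h_\infty$ for all $k\ge4$.*

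*Proof.* The number of closed bins equals their total size plus their total gap. By Lemmas 3.2 and 3.3, this is at most $s(I)+b(I)$. Lemma 3.4, applied to the bins of an optimal packing, bounds this by $h_\infty\cdot OPT(I)$. At most four bins remain open. The matching bound $R_k\ge h_\infty$ is due to Lee and Lee [8]. □

**Theorem 3.6.** *For every instance $I$, $A_3(I)\le\frac{61}{36}\,OPT(I)+3$.*

*Proof.* Keep the bonus of the items larger than $\frac12$. Redefine it as $x/6$ on $(0,\frac16]$, as $x/6+\frac1{18}$ on $(\frac16,\frac13]$, and as $\frac16$ on $(\frac13,\frac12]$.

Two items from $(\frac13,\frac12]$ pay for the gap of their own bin. Consider a closing step of Pair. If the smallest item of $J^+$ is at most $\frac16$, then Lemma 3.1 applies with $t=6$, since (ii) asks for $\frac1{12}$ on $(\frac16,\frac13]$ and for at most $\frac{11}{36}$ above $\frac12$. If the smallest item lies in $(\frac16,\frac13]$, the lemma applies with $t=3$, since $b(x)\ge x/3$ on that interval. Otherwise $g<\frac12\le C$. Hence $A_3(I)\le s(I)+b(I)+3$.

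It remains to show that $b(B)\le\frac{25}{36}$ whenever $s(B)\le1$. If no item exceeds $\frac12$, then $b(B)\le s(B)/2\le\frac12$. If some item exceeds $\frac23$, then at most one other item exceeds $\frac16$, and $b(B)\le\frac59+\frac1{18}+\frac1{18}=\frac23$.

Finally, suppose that some item lies in $(\frac12,\frac23]$. The other items larger than $\frac16$ are either at most two items from $(\frac16,\frac13]$ or one item from $(\frac13,\frac12]$. In both cases, the values $b(x)-x/6$ of the other items sum to at most $\frac19$. So $b(B)\le\frac12+\frac1{12}+\frac19=\frac{25}{36}$. □

## 4 From algorithms to weights

Fix $k$. Postponing a closing does not change the packing. So from now on we assume that a bin is closed only when $k$ bins are open and a new one is being opened.

A *weight function* is any nonnegative function $w$ on the rationals in $(0,1]$. An *adversary* issues an infinite sequence of items, each chosen according to the previous packing and closing decisions. It *defeats* $w$ if, for every sequence of legal $k$-bounded-space decisions, the number of bins used minus the weight issued is unbounded from above.

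The next lemma is in the spirit of Blackwell's approachability theorem [1]. Its proof uses the online gradient method of Zinkevich [11] and the configuration linear program of Gilmore and Gomory [5].

**Lemma 4.1.** *If $R_k\le R$, then there is a nondecreasing weight function $w$ that no adversary defeats, such that $w(1)\le R$ and $w(x)+w(y)\le w(x+y)$ whenever $x+y\le1$.*

*Proof.* Let $\mathcal K$ be the set of weight functions with $w(B)\le R$ whenever $s(B)\le1$. It is compact in the product topology. Suppose that every $w\in\mathcal K$ is defeated.

Stop the adversary for $w$ as soon as the number of bins exceeds the weight by at least $k+1$. The algorithm has finitely many choices in each step, so by König's lemma the resulting game tree is finite. The same adversary therefore achieves a difference of more than $k+\frac12$ for all weight functions in a neighborhood of $w$. By compactness, finitely many such adversaries cover $\mathcal K$. Let $X$ be the finite set of sizes they use, and let $n$ bound the length of their sequences.

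Let $\mathcal K_X\subset\mathbb R^X$ be the polytope of the functions in $\mathcal K$ that vanish outside $X$. We play $N$ rounds against an arbitrary $k$-bounded-space algorithm $A$, starting with $w_1=0$. In round $t$ we run one of our adversaries that covers $w_t$. It sees only the packing of the items of this round, which is itself a legal $k$-bounded-space packing. Let $v_t\in\mathbb Z^X$ count the items of the round, and let $w_{t+1}$ be the Euclidean projection of $w_t+v_t/\sqrt N$ onto $\mathcal K_X$.

At most $k$ of the bins used in a round were opened earlier. So the whole instance $I$ satisfies
$$A(I)\ge\sum_t w_t\cdot v_t+N/2 .$$
For any $w\in\mathcal K_X$, the projection gives
$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2+\frac2{\sqrt N}(w_t-w)\cdot v_t+\frac{n^2}N.$$
Summing over $t$, we get $\sum_tw_t\cdot v_t\ge w(I)-O(\sqrt N)$, uniformly in $w$.

By duality, the maximum of $w(I)$ over $\mathcal K_X$ is $R$ times the value of the configuration linear program for $I$. Rounding up a basic optimal solution shows that this value is at least $OPT(I)-|X|$. Hence
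$$A(I)\ge R\cdot OPT(I)+N/2-O(\sqrt N).$$
Since $N\min X\le OPT(I)\le nN$, the asymptotic ratio of $A$ is at least $R+1/(2n)$. As $n$ does not depend on $A$, this contradicts $R_k\le R$.

So some $w_0\in\mathcal K$ is undefeated. The function $w(x)=\sup\{w_0(B):s(B)\le x\}$ is nondecreasing and superadditive, and $w(1)\le R$. It is undefeated because $w\ge w_0$. □

For such a function $w$, let $w(x^+)$ and $w(x^-)$ denote its one-sided limits. For all integers $i\ge1$ and all $x+y\le1$ we have
$$w\big((\tfrac1{i+1})^+\big)\ge\tfrac1i\qquad\text{and}\qquad w(x^+)+w(y^-)\le w\big((x+y)^-\big).\tag{3}$$
If the first inequality failed, a sequence of identical items would defeat $w$. The second follows from superadditivity applied to $x+\delta$ and $y-2\delta$.

Below, $\delta>0$ is always a sufficiently small rational. Each adversary uses finitely many sizes, and we assign each size a *price* that bounds or approximates its weight.

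## 5 Two bins: BestFit is optimal

Let $k=2$ and suppose that $R_2<1.7$. Take $w$ from Lemma 4.1 with $R=R_2$, and put $\alpha^\pm=w((\frac16)^\pm)$ and $\beta^\pm=w((\frac13)^\pm)$. By (3) we have $w((\frac12)^-)<0.7$, and
$$\alpha^+\ge0.2,\qquad\beta^+\ge0.5,\qquad\alpha^-+\beta^+<0.7,\qquad\alpha^++\beta^-<0.7.\tag{4}$$
Both $\frac17+\frac1{43}$ and $\frac19+\frac1{19}$ are less than $\frac16$. So $\alpha^-\ge\frac16+\frac1{42}$ and $w((\frac19)^+)+\frac1{18}\le\alpha^-<0.2$. This gives
$$\alpha^->0.19,\qquad\beta^+<0.51,\qquad w\big((\tfrac19)^+\big)<0.1445.\tag{5}$$

We show that $\alpha^++\alpha^-\ge0.4$ and $\beta^++\beta^-\ge1$, which contradicts (4). In both proofs, all prices are strictly larger than the weights. To defeat $w$, it then suffices to keep the total price at most the number of bins plus a constant.

**Lemma 5.1.** *We have $\alpha^++\alpha^-\ge0.4$.*

*Proof.* Otherwise choose $\xi$ with $\alpha^+-0.2<\xi<0.2-\alpha^-$. Then $0<\xi<0.01$. We use the items $S^-=\frac16-\delta$, $S^+=\frac16+6\delta$ and $T=\frac13+6\delta$, with prices $0.2-\xi$, $0.2+\xi$ and $0.51$. Count $S^\pm$ as one unit and $T$ as two. A bin is *pure* if it contains only items $S^-$. The adversary issues

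(i) $S^-$, if no open pure bin has four units;
(ii) otherwise $T$, if two open bins have exactly four units each;
(iii) otherwise $S^+$.

A pure bin never has more than four units, and by the choice of sizes no other bin has more than five. Call a bin *short* if it is closed with at most four units. Let $N$ be the number of bins and $N_s$ the number of short bins. Let $n_-$, $n_+$ and $n_T$ count the items of each kind. The item $T$ does not fit into a bin with four units, so $n_T\le N_s$.

We claim that $n_+\le n_-+4N_s+4$. When $S^+$ is issued, there is exactly one open pure bin $B$ with four units. Call the step *quiet* if the item is not put into $B$ and no short bin is closed. After the $i$th of several consecutive quiet steps, $B$ is unchanged and the other open bin has between $i$ and 4 units. So a maximal run of quiet steps has length at most four. It is followed either by $T$ or, if its length is at most three, by an item $S^+$ whose step is not quiet.

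Hence the items $S^+$ split into groups of at most four, and each group except possibly the last has its own event. This event is either the closing of a short bin, or the loss of purity of a bin with four items $S^-$. The claim follows.

There are at most $5N-N_s$ units in total. So the total price is at most
$$0.2(5N-N_s)+\xi(n_+-n_-)+0.11n_T\le N-0.05N_s+0.04.$$
Thus $w$ is defeated, a contradiction. □

**Lemma 5.2.** *We have $\beta^++\beta^-\ge1$.*

*Proof.* Suppose that $\beta^++\beta^-<1$. We choose $n\in\{2,3\}$ and numbers $P,Q,f,K,L$ as follows.

Case 1: $\beta^++2\alpha^+<1$. Put $n=2$, $P=K=L=\beta^++\varepsilon$, $Q=\beta^-+\varepsilon$ and $f=\alpha^++\varepsilon$. Here $\varepsilon>0$ is so small that $P+Q\le1$ and $P+2f\le1$.

Case 2: $\beta^++2\alpha^+\ge1$. By (4) and (5), $\alpha^+>0.245$ and $\beta^-<0.455$. Put $n=3$, $P=0.51$, $Q=K=0.455$, $f=0.1445$ and $L=0.543$.

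In both cases we have
$$Q\le K\le L,\qquad Q\le P\le L\le K+(n-2)f,\qquad f\le0.3,\tag{6}$$
$$Q+L\le1,\qquad P+K+(2n-2)f\le1+L,\qquad Q+(2n-3)f\le1.\tag{7}$$
We use the following items. Each has weight less than its price.

| item | size | rank | price |
|---|---|---|---|
| $F$ | $\frac1{3n}+4\delta$ | $1$ | $f$ |
| $T^-$ | $\frac13-\delta$ | $n$ | $Q$ |
| $T^+$ | $\frac13+4\delta$ | $n$ | $P$ |
| $M$ | $\frac12-\delta$ | $2n-2$ | $0.7$ |

The rank of a bin is the total rank of its items. A bin is *started* when it first receives an item other than $F$. It is *live* if it is open, started, and has rank less than $2n$. So live bins have ranks between $n$ and $2n-1$. The adversary issues

(i) $T^-$, if no bin is live;
(ii) if one bin is live, $T^+$ when that bin consists of a single $T^-$, and $T^-$ otherwise;
(iii) if two bins are live, $M$ when both have rank $2n-1$, and $F$ otherwise.

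The item $T^-$ is never issued while an open bin consists of a single $T^-$. So a bin with at least two items contains an item other than $T^-$, and therefore at most two copies of $T^-$. If such a bin has rank $r$, its size is at least $r/(3n)+2\delta$. Consequently $T^\pm$ does not fit into a bin of rank at least $2n$, and $M$ does not fit into a bin of rank $2n-1$.

We define a potential that depends on the ranks of the live bins:
$$V(\emptyset)=0,\quad V(n)=L,\quad V(r)=K\ \text{ for }r>n,\quad V(r,r')=K+(4n-2-r-r')f.$$
By (6), $V$ does not increase when a rank increases or a bin ceases to be live. Moreover,
$$V(r,r')\ge V(r)+f\qquad\text{unless }r=r'=2n-1.\tag{8}$$
We claim that in each step, the price plus the change of $V$ is at most the number of bins started in that step.

If no bin is live, the item starts a bin, and $Q+L\le1$.

Suppose that one bin is live and has rank $r$. If the item goes into it, then $V$ drops to 0, and the price is at most $V(r)$ by (6). Otherwise the item starts a bin, and the new potential is at most $V(r,n)$. The claim then follows from the second inequality of (7) if $r=n$, and from the third if $r>n$.

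Suppose that two bins are live, so no other bin is open. If the item is $F$, then either one rank increases and both bins stay live, or one bin ceases to be live. In both cases $V$ drops by at least $f$, in the second by (8). If the item is $M$, it starts a bin and the new ranks are $2n-1$ and $2n-2$. So $V$ increases by $f$, and $0.7+f\le1$.

Summing over the steps, the total price is at most the number of bins. Thus $w$ is defeated, a contradiction. □

**Theorem 5.3.** *Every deterministic 2-bounded-space online algorithm has asymptotic ratio at least 1.7. Consequently, $R_2=1.7$.*

*Proof.* If $R_2<1.7$, then Lemmas 5.1 and 5.2 give $\alpha^++\alpha^-+\beta^++\beta^-\ge1.4$, contrary to (4). The upper bound is attained by 2-bounded-space BestFit [3, 9]. □

## 6 Three bins are not enough

Let $k=3$ and suppose that $R_3\le h_\infty$. Take $w$ from Lemma 4.1 with $R=h_\infty$. By (1), (3) and induction, $w((1/m_j)^-)\le r_j$ for all $j$. Moreover,
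$$w\big((\tfrac1{m_j+1})^+\big)=\frac1{m_j},\qquad w\big((\tfrac1{m_j+1})^-\big)\le r_j-\frac1{m_{j+1}-1}<\frac1{m_j}.\tag{9}$$
The equality holds because each of these right limits is at least $1/m_j$, while their sum over all $j$ is at most $h_\infty$. The inequalities follow from (1) and (3). Finally, $w(\frac1{32})\le r_3/5<0.0383$, since $\frac5{32}<\frac16$.

The adversary plays at two scales. An algorithm that keeps apart two kinds of tiny items must fill two bins in parallel. At the right moment, the adversary switches to larger items that fit into neither of them. The algorithm is then left with one bin for two kinds of items.

Put $u=\frac1{43}$ and $m=m_6>10^6$. By (9), we can fix $\eta>0$ such that $w(u^-)<\frac1{42}-\eta$ and $w((\frac1{m+1})^-)<\frac1m-\eta$. We use the following items, with $\delta<\eta/2$.

| item | size | price |
|---|---|---|
| small, $S^-$ | $\frac1{m+1}-\delta$ | $\frac1m-\eta$ |
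| small, $S^+$ | $\frac1{m+1}+(m+1)\delta$ | $\frac1m$ |
| large, $T^-$ | $u-\delta$ | $\frac1{42}-\eta$ |
| large, $T^+$ | $u+43\delta$ | $\frac1{42}$ |
| shift | $\frac1{32}$ | $0.0383$ |

As $\delta\to0$, each weight is at most the price plus $o(1)$. We start with three dummy full bins, so that exactly three bins are always open. A bin is *blocked* if its gap lies in $[0.98u,0.99u]$. The adversary repeats the following rule:

(i) if at least two open bins are blocked, perform an *attack*, described below;
(ii) otherwise, if an open bin is blocked and contains only items $S^-$, issue $S^+$;
(iii) otherwise issue $S^-$.

Small items are smaller than $0.01u$. So a bin containing only items $S^-$ cannot skip the blocked range, and while it is in that range, no $S^-$ is issued. Also, $m+1$ small items including an $S^+$ do not fit together. Hence a bin containing only small items has at most $m$ of them.

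If a bin $B$ contains $i$ small items and nothing else, put $c(B)=m-i$. Otherwise put $c(B)=\lfloor(1-s(B))/S^-\rfloor$. In both cases, $c(B)/m$ differs from the gap of $B$ by at most $2/m$. We use the potential
$$\Phi=(\text{total price})-(\text{number of bins opened})+\sum_{B\text{ open}}c(B)/m .$$

**Lemma 6.1.** *No small item increases $\Phi$. Each $S^-$ decreases $\Phi$ by at least $\eta$, and any $4m+2$ consecutive items $S^+$ decrease it by at least $u/2$.*

*Proof.* A small item put into an open bin $B$ decreases $c(B)$ by at least 1. If it opens a bin, that bin contributes $-1+(m-1)/m=-1/m$ to $\Phi$, and the term of the closed bin disappears. This proves the first two claims.

Among $4m+2$ consecutive items $S^+$, consider the first $4m+1$. Throughout these steps, the bin in rule (ii) stays open and unchanged, and no other open bin becomes blocked. Any bin takes at most $m$ small items. So at least three new bins are opened, and one of them is closed. That bin was never blocked, so its gap exceeds $0.99u$. Closing it decreases $\Phi$ by more than $u/2$. □

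### The attack

Let $X$ and $Y$ be blocked open bins, let $Z$ be the third open bin, and let $g$ be the gap of $Z$. Neither a large item nor the shift item fits into $X$ or $Y$. A bin is *new* if it is opened during the current attack, and *lone* if it is new, open, and consists of a single $T^-$.

*Step 1.* If $g>\frac12$ and the fractional part of $g/u$ lies outside $[0.25,0.95]$, issue the shift item. If it is not put into $Z$, end the attack.

*Step 2.* Repeatedly issue $T^+$ if there is a lone bin, and $T^-$ otherwise. End the attack when an item $T^+$ opens a bin while the lone bin stays open, or when $\lceil1/\eta\rceil$ items $T^-$ have been issued.

**Lemma 6.2.** *An attack has at most $100\lceil1/\eta\rceil$ items and decreases $\Phi$ by at least $u/10$.*

*Proof.* There is at most one lone bin at any time. In a run of consecutive items $T^+$, all but the last go into the other two open bins. So the run has at most 87 items, which bounds the length of the attack.

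Define the *excess* of an item as its price minus its size. The excess is at most $u/42$ for $T^+$, at most $u/42-\eta/2$ for $T^-$, and at most $0.31u$ for the shift item. Let $D$ be the total excess of the items of the attack, minus the total gap of the bins closed during it. If $\Phi$ used gaps in place of the terms $c(B)/m$, its change would be exactly $D$. So its actual change is at most $D+12/m$, and it suffices to show that $D\le-0.15u$.

If the attack ends in Step 1, then one of $X,Y,Z$ is closed, and $D\le0.31u-0.98u$. Assume from now on that it reaches Step 2.

A new bin with at least two items contains a $T^+$, so every new bin has at most 42 items. Its total excess is thus at most $u$. If it is closed, its contribution to $D$ is its total price minus 1, which is not positive.

Let $E$ be the total excess that $Z$ receives during the attack, and let $G$ be its final gap. As $Z$ was not empty, it receives at most 42 large items. We claim that
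$$E\le1.31u\qquad\text{and}\qquad E-G\le0.76u.\tag{10}$$
The first bound is immediate. For the second, there are three possibilities.

- If $g\le\frac12$, then $Z$ receives at most 21 large items, so $E\le u/2$.
- If $g>\frac12$ and no shift item is issued, then $E\le u$. The condition on the fractional part gives $G\ge0.24u$ for small $\delta$.
- Otherwise $Z$ receives the shift item, whose size is $(1+\frac{11}{32})u$. Afterwards the gap of $Z$ divided by $u$ has fractional part in $(0.606,0.907)$. So $G\ge0.6u$.

This proves (10). We now consider the two ways in which Step 2 ends.

Case 1: An item $T^+$ opens a bin and the lone bin stays open. These two bins have total excess less than $0.05u$. If the third open bin is new, then $X$, $Y$ and $Z$ are all closed, and
$$D\le(0.05+1-1.96+0.76)u=-0.15u.$$
If the third open bin is $X$ or $Y$, then $D\le(0.05-0.98+0.76)u=-0.17u$. If it is $Z$, then $D\le(0.05-1.96+1.31)u=-0.6u$.

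Case 2: There were $\lceil1/\eta\rceil$ items $T^-$. The contribution to $D$ is at most $1.31u$ for $Z$, at most $u$ for an open new bin, and at most 0 for a closed new bin. Each $T^-$ lowers the bound for its bin by $\eta/2$. Hence $D\le4.31u-\frac12<-0.15u$. □

**Theorem 6.3.** *We have $R_3>h_\infty$. Consequently, a deterministic $k$-bounded-space online algorithm with asymptotic ratio $h_\infty$ exists if and only if $k\ge4$.*

*Proof.* Suppose that $R_3\le h_\infty$, and consider the adversary above. By Lemmas 6.1 and 6.2, there is a constant $\gamma>0$, independent of $\delta$, such that $\Phi\le-\gamma N+O(1)$ whenever $N$ items have been issued and no attack is in progress. At these times, the number of bins exceeds the total price by at least $\gamma N-O(1)$.

Choose $\delta$ so small that no weight exceeds the corresponding price by more than $\gamma/2$. Then the adversary defeats $w$, a contradiction. The second statement follows from the first and Theorem 3.5. □
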